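# Recovering Deep Convolutional Neural Networks from Volterra Kernels of Low Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional neural network with smooth activations has a Volterra expansion. We study the converse problem of computing the network from the first terms of this expansion. We consider generic networks on images in which the hidden filters have size at least three and no hidden layer has more channels than outgoing weights per channel. We prove that the kernels up to an explicit order determine every filter, up to renumbering and rescaling of channels. This order depends on the widths and on the number of layers that downsample or drop channels, but not otherwise on the depth. In the simplest case it is five.

The proof is an algorithm, which does not need to know the activations. When the number of such layers is bounded, it runs in time polynomial in the depth, the widths and the input size. It needs only non-adaptive black-box queries answered to polynomially many bits. For sigmoid networks it returns all weights and biases.

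## 1. Introduction

A trained deep network is easy to evaluate and hard to interpret. One approach is to replace its stack of layers by a single expansion. Li et al. (2021) did this for convolutional neural networks (CNNs), which they wrote as Volterra convolutions

$$f(\mathbf x)=\mathbf H_0+\mathbf H_1*\mathbf x+\mathbf H_2*\mathbf x^2+\cdots. \tag{1}$$

They expected the *proxy kernels* $\mathbf H_n$ to retain the characteristics of the network, and they estimated $\mathbf H_0$ and $\mathbf H_1$ from black-box access.

Two questions remain. How much of the network do the first few kernels retain? Can that information be computed efficiently? The kernel $\mathbf H_1$ is only the product of the linearized layers. Orders multiply when layers are stacked, so one might expect to need an order exponential in the depth.

Uniqueness has mostly been studied when the entire function is known. Fefferman (1994) and Vlačić and Bölcskei (2021) identify deep sigmoidal networks by analytic continuation. Shahverdi et al. (2025) prove generic identifiability of single-channel CNNs with generic polynomial activations. Konda (2026) identifies deep normalized attention from a Taylor polynomial whose degree is exponential in the depth. In system identification, Volterra kernels have long been used to identify single-channel cascades (Rugh, 1981; Boyd and Chua, 1983; Korenberg and Hunter, 1986), and more recently parallel branches with one nonlinear layer (Dreesen and Ishteva, 2021).

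Less is known about efficient recovery. Cryptanalytic attacks exploit the kinks of ReLU (Carlini et al., 2020; Canales-Martínez et al., 2024), including in CNNs (Chen et al., 2026). Daniely and Granot (2023) prove a polynomial bound for three-layer ReLU networks. Asselineau et al. (2026) extend the attacks to smooth activations by using their nearly linear regions. Fiedler et al. (2021) provably recover certain products of weights of smooth pyramidal networks from Hessians, and complete the recovery heuristically. Tang et al. (2026) recover input-convex monomial networks of depth $L$ on $d$ inputs with $d^{L^2+O(L)}$ queries. We know of no earlier proof that deep multichannel CNNs with smooth activations can be recovered in time polynomial in both depth and width.

Our contributions are as follows.

- The kernels up to order $2h+3+3m$ determine a generic CNN (Theorem 4). Here $m$ counts the layers that downsample or drop channels. The number $h$ is bounded in terms of the largest width alone, and equals one when no layer is overcomplete.
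- The proof is an algorithm. For bounded $m$, its cost is polynomial in the size of the network at every depth. It applies to every analytic non-polynomial activation, including sigmoid, tanh, softplus, GELU and SiLU.
- The algorithm works with function values of finite precision (Theorem 10). After a tiny random perturbation of its parameters, any sigmoid CNN in our class can be extracted in full (Corollary 11).

The proof starts from the fact that opposite corners of a receptive field interact only in the top nonlinearity. Derivatives at the corners therefore expose the top layer, however deep the network below it is. That layer can then be removed, usually without any loss of order.

Section 2 defines the networks and proves the corner identities. Section 3 recovers a network from its kernels. Section 4 treats black-box access. Two technical proofs are given in the appendices.

**Notations:** Signals are indexed by $\mathbb Z^D$, where $D\ge2$ is fixed and $O(\cdot)$ may depend on $D$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_D$, and $\mathbf 1$ is their sum. Shifts are $(T_v\mathbf x)(p)=\mathbf x(p+v)$. The unit impulse at pixel $\pi$ in the first input channel is $\delta_\pi$, and $\partial_\pi$ is the derivative in that direction. For a set $P$ of pixels, $\partial_P=\prod_{\pi\in P}\partial_\pi$.

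## 2. Convolutions and Their Receptive Fields

### 2.1 Networks and Proxy Kernels

The input $\mathbf y_0=\mathbf x$ has $C_0$ channels. Layer $\ell\in\{1,\dots,L+1\}$ has $C_\ell$ channels, filter size $k_\ell$ and stride $s_\ell$, with $s_{L+1}=1$. The network is

$$\mathbf z_\ell(p)=\theta_\ell+\sum_{\tau\in\{0,\dots,k_\ell-1\}^D}W_\ell(\tau)\,\mathbf y_{\ell-1}(s_\ell p+\tau),\qquad y_{\ell,i}=\sigma_{\ell,i}(z_{\ell,i}),$$

with output $f(\mathbf x)=\mathbf z_{L+1}(0)$. The activations are smooth and may differ between channels. This describes one output position of a fully convolutional network. It also describes an unpadded network with a dense linear head.

Put

$$S_0=1,\quad S_\ell=s_\ell S_{\ell-1},\qquad r_0=0,\quad r_\ell=r_{\ell-1}+(k_\ell-1)S_{\ell-1}.$$

Position $p$ of layer $\ell$ depends only on the pixels in $S_\ell p+B_\ell$, where $B_\ell=\{0,\dots,r_\ell\}^D$.

The proxy kernel $\mathbf H_n$ is the symmetric multilinear form for which $\mathbf H_n*\mathbf x^n$ is the degree-$n$ term in the Taylor series of $f$ at zero. A *kernel evaluation* returns $\mathbf H_n*\lceil\mathbf x_1,\dots,\mathbf x_n\rfloor$, the value of this form on chosen signals.

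At $\mathbf x=0$, the signal $\mathbf z_\ell$ has the same value $\beta_\ell$ at every position. Define the centered quantities

$$\varphi_{\ell,i}(u)=\sigma_{\ell,i}(\beta_{\ell,i}+u)-\sigma_{\ell,i}(\beta_{\ell,i}),\qquad Z_\ell(\mathbf x)=\mathbf z_\ell(0)-\beta_\ell,\qquad Y_{\ell,i}=\varphi_{\ell,i}(Z_{\ell,i}).$$

With $Y_0(\mathbf x)=\mathbf x(0)$, we have

$$Z_{\ell+1}(\mathbf x)=\sum_\tau W_{\ell+1}(\tau)\,Y_\ell(T_{S_\ell\tau}\mathbf x),\qquad f=\mathbf H_0+Z_{L+1}. \tag{2}$$

Let $V_{\ell,i}$ be the linear part of $Z_{\ell,i}$, and put $V_0=Y_0$. For fixed activations, $\beta_\ell-\theta_\ell$ depends only on $W_\ell$ and $\beta_{\ell-1}$. Hence $(W,\theta)\mapsto(W,\beta)$ is a bijection that preserves Lebesgue measure.

Two operations leave $f$ unchanged. We may *renumber* the channels of a hidden layer. We may also *rescale* a channel by nonzero numbers $\lambda,\mu$. This multiplies row $i$ of $W_\ell$ by $\lambda$, divides column $i$ of $W_{\ell+1}$ by $\mu$, and replaces $\varphi_{\ell,i}(u)$ by $\mu\varphi_{\ell,i}(u/\lambda)$.

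### 2.2 Sizes of an Architecture

**Definition 1.** An architecture is *admissible* if, for $1\le\ell\le L$,

$$k_\ell\ge3\qquad\text{and}\qquad C_\ell\le k_{\ell+1}^D\,C_{\ell+1}.$$

For $1\le \ell\le L$, layer $\ell+1$ is *contracting* if $s_{\ell+1}>1$ or $C_{\ell+1}<C_\ell$. The number of contracting layers is denoted by $m$.

With $3\times3$ filters, the width may increase arbitrarily and may fall by a factor of up to nine in each layer. A single scalar output is allowed.

Let $N$ be the number of weights and biases plus the input size $C_0(r_{L+1}+1)^D$. Let $C_{\max}$ be the largest hidden width, and put

$$\kappa=\max_{\ell\le L}\,(k_\ell+r_\ell/S_\ell)\le(L+1)\max_{\ell\le L}k_\ell .$$

Let $q_\ell$ be the largest dimension, over all filters, of the span of the linear forms $V_{\ell-1,i}\circ T_{S_{\ell-1}\tau}$ read by layer $\ell$. The layer is *overcomplete* if $C_\ell>q_\ell$. We have $q_1=k_1^DC_0$. For $\ell\ge2$, taking a single-pixel form gives $q_\ell\ge k_\ell^D$, and using only $\tau=0$ gives $q_\ell\ge\min(C_{\ell-1},q_{\ell-1})$.

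**Definition 2.** Vectors $v_1,\dots,v_C$ are *$h$-separated* if, for each $i$, there are $h$ linear functionals with two properties. None of them vanishes at $v_i$, and every pair of the other vectors is annihilated by at least one of them. Repetitions are allowed.

From now on, $h$ is any positive integer such that $\mathbb R^{q_\ell}$ contains $C_\ell$ vectors that are $h$-separated, for every $\ell\le L$.

**Lemma 3.** *For $q\ge3$, the space $\mathbb R^q$ contains $C$ vectors that are $h$-separated in each of these cases:*

1. $C\le q$;
2. $h\ge C^2$;
3. $C^3\le(\lfloor q/h\rfloor/2)^h$.

*Proof.* In the first case, take coordinate vectors.

In the second case, take $v_i=(1,i,i^2)$. The coefficients of $(u-j)(u-j')$ define a functional with value $(i-j)(i-j')$ at $v_i$. Use one for each pair not containing $i$, and complete the list with copies of the first coordinate functional.

In the third case, use a random cover-free family in the sense of Kautz and Singleton (1964). Form $h$ blocks of $M=\lfloor q/h\rfloor$ coordinates. Let each $v_i$ be the indicator of one random coordinate from each block, and use these coordinates as its functionals. The definition fails for a given $i,j,j'$ with probability at most $(2/M)^h$. There are fewer than $C^3$ such triples. ∎

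Thus $h=C_{\max}^2$ always works, and $h=1$ works if no layer is overcomplete. If $C_\ell\le q_\ell^A$ for all $\ell$, then $h$ can be bounded in terms of $A$ alone. When the $q_\ell$ are large in terms of $A$, we can take $h=\lfloor3A\rfloor+1$.

### 2.3 Corner Properties

Fix a hidden layer $\ell$, and omit it from $Y_{\ell,i},Z_{\ell,i},V_{\ell,i},\varphi_{\ell,i}$. We use four corners of $B_\ell$ and two further pixels:

$$a=0,\quad b=r_\ell\mathbf e_1,\quad d=r_\ell\mathbf 1,\quad c=d-b,\quad a'=S_{\ell-1}\mathbf e_2,\quad d'=d-S_{\ell-1}\mathbf e_1 .$$

Call $P\subset B_\ell$ *spanning* if each coordinate takes both values $0$ and $r_\ell$ on $P$. Call it *scattered* if any two of its pixels differ by more than $r_{\ell-1}$ in some coordinate.

The sets $\{a,d\}$, $\{b,c\}$, $\{a,b,d\}$ and $\{a,c,d\}$ are spanning and scattered. So are the four sets $\{b,\pi,\pi'\}$ with $\pi\in\{a,a'\}$ and $\pi'\in\{d,d'\}$. For these we use $k_\ell\ge3$, which gives $r_\ell-S_{\ell-1}>r_{\ell-1}$.

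The following properties hold for all filters and all smooth activations.

1. If $P$ is spanning, then
$$(\partial_{P+S_\ell\tau}Z_{\ell+1})(T_{-S_\ell\tau}\mathbf x)=W_{\ell+1}(\tau)\,\partial_PY_\ell(\mathbf x).$$
2. If $P$ is scattered, then
$$\partial_PY_i=\varphi_i^{(|P|)}(Z_i)\prod_{\pi\in P}\partial_\pi Z_i.$$
3. The $2\times2$ matrix
$$M_i(\mathbf x)=\big[\partial_b\partial_\pi\partial_{\pi'}Y_i(\mathbf x)\big]_{\pi\in\{a,a'\},\ \pi'\in\{d,d'\}}$$
has rank at most one.
4. Wherever the denominator on the left is nonzero,
$$\frac{\partial_{\{a,b,d\}}Y_i\cdot\partial_{\{a,c,d\}}Y_i}{(\partial_{\{a,d\}}Y_i)^2\cdot\partial_{\{b,c\}}Y_i}=\chi_i(Z_i),\qquad\text{where }\chi_i=\frac{(\varphi_i''')^2}{(\varphi_i'')^3}.$$

*Proof.* The term $\tau'$ in (2) depends only on the pixels in $S_\ell\tau'+B_\ell$. For spanning $P$, this box contains $P+S_\ell\tau$ only if $\tau'=\tau$. This proves Property 1.

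The function $Z_i$ is a sum of terms, each depending on one translate of $B_{\ell-1}$. Hence $\partial_\pi\partial_{\pi'}Z_i=0$ for distinct pixels of a scattered set, and the chain rule gives Property 2. Properties 3 and 4 follow by substituting Property 2. ∎

## 3. Transformation from Volterra Convolutions to Neural Networks

We require each centered activation of the unknown network to satisfy

$$\varphi^{(e)}(0)\ne0\quad(1\le e\le2h+3),\qquad 2\varphi''(0)\varphi^{(4)}(0)-3\varphi'''(0)^2\ne0. \tag{3}$$

**Theorem 4.** *Fix an admissible architecture, centered activations satisfying (3), and an order*

$$n\ge n_*:=2h+3+3m .$$

*The following hold for all filters outside a proper algebraic subset.*

1. *Suppose that another network of this architecture, with any filters and any smooth activations, has the same $\mathbf H_1,\dots,\mathbf H_n$. After renumbering and rescaling, it has the same filters, and its centered activations have the same Taylor polynomials of degree $n-3m$.*
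2. *A randomized algorithm, given the architecture and access to these kernels, computes these filters and Taylor polynomials with probability one, up to renumbering and rescaling. It uses $(Nn)^{O(1)}\kappa^{O(m)}$ kernel evaluations and arithmetic operations, and at most $L$ eigenvalue computations.*

**Remark.** Let $\sigma$ be real analytic on $\mathbb R$ and not a polynomial. Then (3) holds for all $\beta$ outside a discrete set, so Theorem 4 applies to almost all weights and biases. Indeed, no derivative of $\sigma$ vanishes identically. If $2\sigma''\sigma^{(4)}=3(\sigma''')^2$ identically, then $|\sigma''|^{-1/2}$ is affine on some interval. An identity $\sigma''(u)(\gamma u+\gamma')^2=\pm1$ then holds there, and hence on $\mathbb R$. This forces $\gamma=0$ and makes $\sigma$ quadratic.

**Remark.** The cost is polynomial whenever $m$ is bounded. It is also polynomial if the hidden filter sizes are bounded, hidden layers contract only by striding, and runs of unstrided layers have bounded length. In that case $\kappa=O(1)$ and $m=O(\log N)$.

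The proof has two parts. We first recover and remove one layer, and then repeat the operation through the network.

### 3.1 Recovery of One Layer

Fix $\ell\le L$ and write $C=C_\ell$. Let $w$ be the matrix with $C$ columns obtained by stacking the matrices $W_{\ell+1}(\tau)$, beginning with $\tau=0$.

On $2\times2$ matrices, define the symmetric bilinear form

$$\langle M,M'\rangle=\det(M+M')-\det M-\det M'.$$

Let $p_{ij}$ be the homogeneous part of degree $2h$ in the Taylor series of $\langle M_i,M_j\rangle$. Property 3 gives $p_{ii}=0$.

We call the network *regular* if the following conditions hold for every $\ell\le L$.

- **(R1)** The matrix $w$ has rank $C$, and $W_{\ell+1}(0)$ has no zero entry. If layer $\ell+1$ is not contracting, $W_{\ell+1}(0)$ also has rank $C$.
- **(R2)** $V_i(\delta_\pi)\ne0$ for all $i$ and all $\pi\in\{a,b,c,d\}$.
- **(R3)** The polynomials $p_{ij}$ with $i<j$ are linearly independent.
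- **(R4)** The $C$ linear maps $U_i=\sum_\tau W_{\ell+1}(\tau)_{:,i}\,V_i\circ T_{S_\ell\tau}$ are linearly independent.

Renumbering and rescaling preserve these conditions.

**Lemma 5.** *For an admissible architecture and activations satisfying (3), the network is regular for all filters outside a proper algebraic subset.*

*Proof.* See Appendix A. ∎

We will not store whole kernels. A *probe* is a formal signal $X=\sum_j t_j\mathbf x_j$ together with a finite set of monomials in the $t_j$ that is closed under taking divisors. Its *size* is the number of these monomials, and its *order* is their largest degree. The *response* of a smooth function $G$ is the list of coefficients of these monomials in the Taylor series of $G(X)$. Responses are added, multiplied and composed as truncated power series.

*Access of order $\nu$* to a function $G$ of layer $\ell$ means a routine of the following kind. It takes a probe of order at most $\nu$, supported in a translate of $B_\ell$. It returns the responses $G^p$ of $G\circ T_{S_\ell p}$ at all positions $p$. Our functions vanish at zero, so only positions whose receptive fields meet the support need to be listed. For a hidden layer there are at most $(2r_\ell/S_\ell+1)^D\le(2\kappa)^D$ of them.

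For the rest of this subsection, the network is regular and we have access of order $\nu'\ge2h+3$ to $Z_{\ell+1}$. A *rival* is any network of the same architecture whose $Z_{\ell+1}$ has the same Taylor polynomial of degree $\nu'$. A rival need not be regular or satisfy (3).

#### 3.1.1 The Outgoing Filter

The next proof adapts the rank-one detection method of De Lathauwer (2006). We apply it to matrix-valued functions of $\mathbf x$, which allows $2\times2$ matrices to separate any number of channels.

**Lemma 6.** *With probability one, we can compute the columns of $w$ up to order and nonzero factors. Every rival has the same columns in this sense.*

*Proof.* By Property 1, for each row $\rho$ of $w$, the matrix

$$F_\rho(\mathbf x)=\sum_iw_{\rho i}M_i(\mathbf x)$$

consists of third derivatives of $Z_{\ell+1}$.

If $C=1$, the upper left entries of the $F_\rho(0)$ form a nonzero multiple of $w$, by Property 2, (3) and (R2). They also form a multiple of the rival's column. This settles the case $C=1$.

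Let $C\ge2$ and $K=\binom C2$. Draw signals $\xi_1,\dots,\xi_K$ on $B_\ell$. Here and below, random entries are independent and uniform in $[0,1]$. Define

$$(Q_\alpha)_{\rho\rho'}=\text{the coefficient of }t^{2h}\text{ in }\langle F_\rho(t\xi_\alpha),F_{\rho'}(t\xi_\alpha)\rangle .$$

These numbers are obtained from probes of order $2h+3$ and size $O(h)$, each a shift of $t\xi_\alpha$ plus three impulses. By bilinearity,

$$Q_\alpha=wE_\alpha w^\top,\qquad E_\alpha=[p_{ij}(\xi_\alpha)]_{i,j}. \tag{4}$$

Let $\mathcal E$ be the space of symmetric $C\times C$ matrices with zero diagonal. By (R3), the $E_\alpha$ almost surely form a basis of $\mathcal E$.

Draw a random matrix $\Pi$ with $C$ rows. By (R1), $G=\Pi w$ is almost surely invertible. The known matrices

$$R_\alpha=\Pi Q_\alpha\Pi^\top=GE_\alpha G^\top$$

form a basis of $G\mathcal EG^\top$. The orthogonal complement of this space among the symmetric matrices is

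$$\{G^{-\top}\Gamma G^{-1}:\Gamma\text{ diagonal}\}.$$

Project two random symmetric matrices onto this complement. Call the results $A_1,A_2$, and call their diagonal factors $\Gamma_1,\Gamma_2$. Almost surely,

$$A_1^{-1}A_2=G\,\Gamma_1^{-1}\Gamma_2\,G^{-1}$$

is defined and has distinct eigenvalues. Its eigenvectors are the columns of $G$, up to order and scale.

Since $C\ge2$, the columns of all the $R_\alpha$ together span $\mathbb R^C$. The linear system $JR_\alpha=Q_\alpha\Pi^\top$, $\alpha\le K$, therefore has the unique solution $J=wG^{-1}$. Applying $J$ to the eigenvectors gives the columns of $w$.

A rival satisfies (4) with the same $Q_\alpha$, its own $\widetilde w$, and matrices $\widetilde E_\alpha\in\mathcal E$. The columns of the $R_\alpha$ span $\mathbb R^C$, so $\Pi\widetilde w$ is invertible. The $R_\alpha$ are independent, so the $\widetilde E_\alpha$ form a basis of $\mathcal E$. The same computation therefore returns the columns of $\widetilde w$. ∎

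Number the channels in increasing order of the eigenvalues, and rescale the $Y_i$ so that the first row of $w$ consists of ones. Now $W_{\ell+1}$ is known, and it is the same for every rival after this normalization.

#### 3.1.2 Removing the Filter

Put $\nu=\nu'-3$ if layer $\ell+1$ is contracting, and $\nu=\nu'$ otherwise.

**Lemma 7.** *We have access of order $\nu$ to functions $\Theta_i=\psi_i(Z_i)$, where $\psi_i$ is smooth near zero, $\psi_i(0)=0$ and $\psi_i'(0)\ne0$. Every rival has functions of this form with the same Taylor polynomials of degree $\nu$.*

*If layer $\ell+1$ is not contracting, one call uses one call to $Z_{\ell+1}$ with the same probe. Otherwise it uses at most $(2\kappa k_{\ell+1})^D$ calls, with probes $15$ times as large.*

*Proof.* Suppose first that the layer is not contracting, and take $\Theta_i=Y_i$. By (R1), $W_{\ell+1}(0)$ has a left inverse. Equation (2) gives

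$$Y^p=W_{\ell+1}(0)^{+}\Big(Z_{\ell+1}^p-\sum_{\tau\ne0}W_{\ell+1}(\tau)Y^{p+\tau}\Big).$$

The responses $Y^p$ vanish outside a known finite set. We compute the others in decreasing order of $p_1+\dots+p_D$.

Suppose now that the layer is contracting. Take $\Theta_i=\chi_i(Z_i)-\chi_i(0)$. The derivative

$$\chi_i'=\frac{\varphi_i'''\,\big(2\varphi_i''\varphi_i^{(4)}-3(\varphi_i''')^2\big)}{(\varphi_i'')^4}$$

is nonzero at zero by (3).

For each relevant position $p$, restrict $T_{S_\ell p}X$ to $B_\ell$ and add $t_a\delta_a+t_b\delta_b+t_c\delta_c+t_d\delta_d$. Multiply the original monomials by the $15$ squarefree monomials of degree at most three in the new variables. The new probe has order at most $\nu+3$.

For every $\tau$, shift this probe by $T_{-S_\ell\tau}$ and obtain the response of $Z_{\ell+1}$ at position zero. By Property 1, this gives the response of $w\,\partial_PY_\ell$ for each of the four sets $P$ in Property 4. A left inverse of $w$ gives the responses of the individual $\partial_PY_i$. The denominator in Property 4 has a nonzero constant term by (3) and (R2). We can therefore divide and obtain $\Theta_i^p$.

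Both computations use only the known filter, the responses of $Z_{\ell+1}$, and identities valid for every network. A rival has the same denominators at zero, so Property 4 applies to it too. Its $\Theta_i$ thus has the required form and the same Taylor polynomial. The linear part is nonzero, which forces the rival's $\psi_i'(0)$ to be nonzero. ∎

#### 3.1.3 Removing the Activation

The next step is the classical construction of the logarithm of a formal group law (Hazewinkel, 1978), applied to two opposite corners. Rescale each $Z_i$ so that $V_i(\delta_a)=1$.

**Lemma 8.** *After a preliminary computation, each call to $\Theta$ gives the responses of $Z_\ell$ to the same probe. We can also compute the Taylor polynomial of degree $\nu$ of each $\varphi_i$. After the same rescaling, every rival has the same $Z_\ell$ and $\varphi_i$ up to degree $\nu$.*

*Proof.* Restrict to $\mathbf x=u\delta_a+v\delta_d$. Since $\partial_a\partial_dZ_i=0$, the series $Z_i(u,v)$ has no mixed monomials. The linear part of $\Theta_i(u,v)$ is $g_au+g_dv$, with $g_ag_d\ne0$ by (R2).

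Write $\psi_i^{-1}(t)=\sum_{e\ge1}\Lambda_et^e$, so that $Z_i=\sum_e\Lambda_e\Theta_i^e$. The normalization gives $\Lambda_1=1/g_a$. For $2\le e\le\nu$, the coefficient of $u^{e-1}v$ in $Z_i$ is zero. Using brackets to extract coefficients, we get

$$e\,g_a^{e-1}g_d\,\Lambda_e=-\sum_{j<e}\Lambda_j\,[u^{e-1}v]\,\Theta_i^j . \tag{5}$$

One probe of size $O(\nu)$ thus determines $\Lambda_1,\dots,\Lambda_\nu$. Composition with this polynomial turns any response of $\Theta_i$ into the response of $Z_i$.

Next write $\varphi_i(t)=\sum_{e\ge1}\phi_et^e$. Property 1 with $P=\{a,d\}$, followed by a left inverse of $w$, gives $[u^{e-1}v]Y_i$ for $2\le e\le\nu$. Since $Z_i$ has no mixed monomials,

$$e\,V_i(\delta_d)\,\phi_e=[u^{e-1}v]\,Y_i-\sum_{2\le j<e}\phi_j\,[u^{e-1}v]\,Z_i^j . \tag{6}$$

This determines $\phi_2,\dots,\phi_\nu$.

Finally, probes of order one give $V_\ell$ and $V_{\ell+1}$. The linear part of (2) is $V_{\ell+1}=\sum_i\varphi_i'(0)U_i$. By (R4), it determines the slopes $\varphi_i'(0)$.

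A rival has the same $g_a\ne0$, so it can be rescaled in the same way. It then satisfies all these equations with the same data, and each has a unique solution. ∎

### 3.2 Recovery of All Layers

*Proof of Theorem 4.* By Lemma 5 we may assume that the network is regular. The coefficient of $t_1^{e_1}t_2^{e_2}\cdots$ in $Z_{L+1}(X)$, of total degree $e\ge1$, is

$$\frac{e!}{e_1!\,e_2!\cdots}\ \mathbf H_e*\lceil\mathbf x_1^{e_1},\mathbf x_2^{e_2},\dots\rfloor .$$

Kernel evaluations therefore give access of order $n$ to $Z_{L+1}$. At most $2^DN$ positions are involved in each call.

Apply Lemmas 6, 7 and 8 for $\ell=L,L-1,\dots,1$. The available order drops by three at a contracting layer and is otherwise unchanged. It never falls below $n-3m\ge2h+3$, so every step is possible. At the end we have access to the linear map $Z_1$, whose coefficients are $W_1$.

A network with the same kernels is a rival at the first step. By the lemmas, it is again a rival at each later step, after renumbering and rescaling. These operations do not affect the layers already recovered. This proves the first claim.

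For the cost, the lemmas issue $(Nn)^{O(1)}$ probes of size $O(n)$. Each is passed up through the layers already removed. Only contracting layers increase the number or the size of the calls. We have $k_{\ell+1}\le\kappa$ for hidden layers and $k_{L+1}^D\le N$. One probe therefore produces at most $N(2\kappa^2)^{Dm}$ calls at any layer, each of size $O(15^mn)$. The work within a call is polynomial in $N$, $n$ and the size of the probe. This proves the second claim. ∎

### 3.3 Lower Bounds on the Order

The order must grow with the overcompleteness, and its independence of depth requires spatial filters.

**Proposition 9.** *Consider networks with the sigmoid activation.*

1. *If $C_1\ge\binom{q_1+n}{n}$, every network shares $\mathbf H_0,\dots,\mathbf H_n$ with infinitely many others.*
2. *If all $k_\ell=1$ and there are more than $C_{L+1}\binom{C_0+n}{n}$ parameters, the same holds for almost every network.*

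*Proof.* The degree-$n$ Taylor polynomials of the $Y_{1,i}$ have $q_1$ variables and no constant term. Under the first assumption they are linearly dependent. Add any multiple of a dependence to one row of $W_2(0)$, keeping $\beta$ fixed. The kernels up to order $n$ do not change.

Under the second assumption, the kernels define an analytic map from the parameters to a space of smaller dimension. Near almost every point this map has constant rank, so its fibers there have positive dimension. ∎

If $C_1\ge q_1^A$ and $q_1$ is large, the first claim shows that order at least $A$ is necessary. The linear dependence on $A$ obtained from Lemma 3 is therefore optimal up to a constant factor.

**Remark.** Some restriction on the widths is unavoidable when the activations are unknown. Suppose that

$$C_\ell>C_{\ell-1}C_{\ell+1}\big(k_\ell+s_\ell(k_{\ell+1}-1)\big)^D.$$

Then the $C_\ell$ filters obtained by composing a row of $W_\ell$ with the matching column of $W_{\ell+1}$ are linearly dependent. Suitable linear functions can be added to the activations without changing $f$.

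## 4. Inferring the Network from a Black Box

We now replace exact kernels by approximate values of $f$, and arithmetic operations by bit operations.

**Theorem 10.** *Fix an admissible architecture, $h=C_{\max}^2$, $n\ge n_*$, $B\ge1$ and $0<\delta,\varepsilon<1/2$. Fix centered activations with $|\varphi^{(e)}|\le2^B$ on $[-1,1]$ for $e\le n+1$. Suppose that the quantities in (3) have absolute value at least $2^{-B}$. Put*

$$\mathsf T=NnB\,\kappa^m\log\frac1{\delta\varepsilon}.$$

*There is a randomized algorithm, given the architecture and these numerical bounds, with the following properties.*

1. *It makes $\mathsf T^{O(1)}$ non-adaptive queries to $f$, requires $\mathsf T^{O(1)}$ bits of each answer, and uses $\mathsf T^{O(1)}$ bit operations.*
2. *For all filters with entries in $[-2^B,2^B]$, apart from a set of Lebesgue measure at most $\delta$, it succeeds with probability at least $1-\delta$. On success, it returns the filters and Taylor coefficients of Theorem 4 to within $\varepsilon$.*

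*Proof.* See Appendix B. ∎

### 4.1 An Application to Sigmoid Networks

Let $\sigma(u)=1/(1+\exp(-u))$, the activation in the experiments of Li et al. (2021). The identity $\sigma(-u)=1-\sigma(u)$ allows a *sign flip* of any hidden channel. This negates its incoming weights, bias and outgoing weights, and adjusts the next bias.

**Corollary 11.** *Consider sigmoid networks of an admissible architecture.*

1. *For almost all weights and biases, $\mathbf H_0,\dots,\mathbf H_{n_*}$ determine them up to renumbering and sign flips.*
2. *Suppose that the parameters lie in $[-N,N]$ and have a joint density bounded by $2^{N^2}$. With probability at least $1-\delta$, they can be recovered to within $\varepsilon$, up to these symmetries, from non-adaptive queries. The running time and the number of bits per query are $(N\kappa^m\log(1/\delta\varepsilon))^{O(1)}$.*

The second claim covers any fixed network with parameters in $[-N+1,N-1]$, after adding independent uniform noise from $[0,2^{-N}]$ to each parameter.

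*Proof.* A recovered activation has the form $\phi(u)=\mu(\sigma(\beta+u/\lambda)-y)$, where $y=\sigma(\beta)$. From $\sigma'=\sigma(1-\sigma)$ we obtain

$$\phi'=-\frac1{\lambda\mu}\,(\phi+\mu y)\,\big(\phi-\mu(1-y)\big).$$

Since $\phi'(0)\ne0$, the Taylor polynomial of $\phi$ of degree three determines this quadratic. Its roots and leading coefficient give $\mu$, $y$ and $\lambda$. Exchanging the roots replaces $(\mu,y,\lambda)$ by $(-\mu,1-y,-\lambda)$, which is a sign flip. We thus obtain the filters and the hidden $\beta_\ell$. Together with $\beta_{L+1}=\mathbf H_0$, these give the biases. This proves the first claim.

For the second claim, take $h=C_{\max}^2$ and $n=n_*=O(N^2)$. The pair $(W,\beta)$ has density at most $2^{N^2}$, and $|\beta_{\ell,i}|\le2N^2$. Each quantity in (3) is a nonzero integer polynomial in $y$ of degree $O(N^2)$. Also $d\beta/dy\le4\exp(2N^2)$, and $|\sigma^{(e)}|\le2^ee!$.

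By inequality (9) below, the assumptions of Theorem 10 hold with $B=(N\log(1/\delta))^{O(1)}$, except with probability $\delta/2$. Apply that theorem for each remaining $\beta$, with $\delta2^{-O(N^2)}$ in place of $\delta$, and integrate over $\beta$.

Appendix B bounds $\lambda,\mu$ and their reciprocals by $2^{\mathsf T^{O(1)}}$. The same bound holds for $1/y$ and $1/(1-y)$. The computation in the first paragraph therefore loses only $\mathsf T^{O(1)}$ bits, which we allow for in the working precision. ∎

### 4.2 Two Examples

First, take color images and any number of hidden layers, each with 27 channels, $3\times3$ filters and stride one. Then $q_\ell\ge27$ and $h=1$. If the output also has 27 channels, kernels up to order **five** suffice. If it is a single linear score read from a feature map of size at least $6\times6$, then $m=1$ and order **eight** suffices. Both bounds hold at every depth.

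Second, take the MNIST architecture of Li et al. (2021) without its zero padding, so that it reads $31\times31$ pixels. It has four hidden layers of ten channels, with $3\times3$ filters and strides $2,2,2,1$. It is admissible, with $m=2$ and $q_\ell\ge9$.

Ten vectors in general position in $\mathbb R^9$ are $3$-separated. Indeed, a functional can annihilate any eight of the other nine vectors, and three different sets of eight cover all pairs. Hence kernels up to order **15** determine almost every such classifier.

## 5. Discussion

For generic admissible CNNs, the proxy kernels of low order contain all the filters, and an explicit algorithm extracts them. Depth alone does not raise the order that is needed, and it raises the running time only polynomially.

The result has limits. It covers smooth activations and signals of dimension at least two. It does not cover ReLU, max pooling, skip connections, hidden $1\times1$ layers, or padded images smaller than the receptive field. The precision in Theorem 10 is polynomially many bits, which is far more than ordinary floating-point arithmetic provides. We have not run experiments and do not claim a practical attack.

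Two questions remain open. Can the factor $\kappa^{O(m)}$ be removed? Can the condition $C_\ell\le k_{\ell+1}^DC_{\ell+1}$ be dropped when the activation is known?

## Appendix A. Proof of Lemma 5

Each condition follows from the nonvanishing of finitely many polynomials in the filters. We show that these polynomials are nonzero.

Absorb the nonzero slopes by putting $\overline W_1=W_1$ and

$$\overline W_j(\tau)=W_j(\tau)\operatorname{diag}(\varphi'_{j-1,i}(0))\qquad(j\ge2).$$

The coefficients of every $V_{j,i}$ are integer polynomials in $\overline W$.

For $\upsilon\in\{0,1\}^D$, define the *corner filters* as follows. In each layer $j$, the first column of $\overline W_j((k_j-1)\upsilon)$ consists of ones, and all other entries are zero. By induction, these filters give $V_{j,i}(\mathbf x)=x_1(r_j\upsilon)$.

**Conditions (R1), (R2) and (R4).** The ranks in (R1) are attainable by Definition 1. The corner filters show that each polynomial in (R2) is nonzero. For (R4), use the corner filters with $\upsilon=0$ through layer $\ell$, and let the columns of $w$ be distinct coordinate vectors. The maps $U_i$ then use distinct pairs of an input pixel and an output channel, so they are independent.

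**Condition (R3).** Assume $C\ge2$. It suffices to show that the $K\times K$ determinant

$$\Delta(W,\xi)=\det\,[p_{ij}(\xi_\alpha)]_{i<j,\ \alpha\le K}$$

is a nonzero polynomial.

Let $\Delta_0$ be the same determinant with each $Z_i$ replaced by $V_i$. For $\ell=1$ these coincide. For $\ell\ge2$, replace $W_1$ by $tW_1$ and $W_\ell$ by $W_\ell/t$. This changes $Z_i(\mathbf x)$ to $Z_i(t\mathbf x)/t$, whose Taylor coefficients tend to those of $V_i$ as $t\to0$. Hence $\Delta_0$ is the sum of those terms of $\Delta$ that have equal degrees in $W_1$ and $W_\ell$. It suffices to prove $\Delta_0\ne0$.

For vectors in $\mathbb R^2$ we have $\langle uv^\top,\tilde u\tilde v^\top\rangle=\det(u,\tilde u)\det(v,\tilde v)$. Property 2 therefore gives

$$\Delta_0=\Big(\prod_{i<j}\gamma_{ij}\Big)\det\,[g_{ij}(\xi_\alpha)]. \tag{7}$$

Here $g_{ij}$ is the degree-$2h$ part of $\varphi_i'''(V_i(\mathbf x))\,\varphi_j'''(V_j(\mathbf x))$, and

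$$\gamma_{ij}=V_i(\delta_b)V_j(\delta_b)\,
\begin{vmatrix}V_i(\delta_a)&V_j(\delta_a)\\V_i(\delta_{a'})&V_j(\delta_{a'})\end{vmatrix}\,
\begin{vmatrix}V_i(\delta_d)&V_j(\delta_d)\\V_i(\delta_{d'})&V_j(\delta_{d'})\end{vmatrix}.$$

Use the corner filters with $\upsilon=0$ below layer $\ell$. Then $W_\ell$ can be chosen so that $V_i(\mathbf x)=x_1(a)$ and $V_j(\mathbf x)=x_1(a')$. With $\upsilon=\mathbf 1$, we can similarly obtain $x_1(d)$ and $x_1(d')$. Each factor of $\gamma_{ij}$ is thus a nonzero polynomial.

It remains to treat the last determinant in (7). Choose the lower filters so that the forms read by layer $\ell$ span a space of dimension $q_\ell$. Choose $h$-separated forms $v_1,\dots,v_C$ in that space, and choose $W_\ell$ so that $V_i=\lambda_iv_i$.

Every functional on this space is evaluation at some signal $\eta$. Let $\mathcal D_i$ be the product of the derivatives in the $h$ directions $\eta$ assigned to $v_i$ by Definition 2. Then $\mathcal D_ig_{jj'}=0$ whenever $i\notin\{j,j'\}$. Consequently $\mathcal D_i\mathcal D_j$ annihilates $g_{i'j'}$ for every pair other than $\{i,j\}$. For that pair,

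$$\mathcal D_i\mathcal D_jg_{ij}=\sum_{e=0}^{2h}\omega_e\,\varphi_i^{(3+e)}(0)\,\varphi_j^{(3+2h-e)}(0)\,\lambda_i^e\lambda_j^{2h-e}, \tag{8}$$

where

$$\sum_e\omega_eX^eY^{2h-e}=\prod_\eta\big(v_i(\eta)X+v_j(\eta)Y\big)$$

and the product runs over all $2h$ directions. Each factor is nonzero, so some $\omega_e$ is nonzero. By (3), expression (8) is a nonzero polynomial in $\lambda$.

Index the signals $\xi_\alpha$ by pairs, and apply $\mathcal D_i\mathcal D_j$ in the variable $\xi_{\{i,j\}}$ for every pair. This turns $\det[g_{ij}(\xi_\alpha)]$ into the product of the polynomials (8). The determinant is therefore nonzero. ∎

## Appendix B. Perturbations in the Recovery Algorithm

We prove Theorem 10. Call a number *moderate* if its absolute value is at most $2^{\mathsf T^{O(1)}}$. Call it *significant* if its reciprocal is moderate. All exponents below depend only on $D$.

### B.1 Small Values of Polynomials

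We use the inequality of Brudnyi and Ganzburg (1973). Let $\Omega\subset\mathbb R^M$ be a convex body, let $E\subset\Omega$ have positive measure, and let $g$ be a polynomial of degree $e$. Then

$$\sup_\Omega|g|\le\Big(\frac{4M|\Omega|}{|E|}\Big)^e\sup_E|g|. \tag{9}$$

Consider polynomials whose degree and number of variables are $\mathsf T^{O(1)}$. Call one *significant* if it has a significant coefficient. This is equivalent to taking a significant value at a point with moderate coordinates. One implication follows by counting monomials, and the other by interpolation on the grid $\{0,\dots,e\}^M$.

By (9), such a polynomial takes significant values on any cube with moderate coordinates, apart from a set of measure at most $2^{-\mathsf T^A}$, for any fixed $A$. In particular, a product of $\mathsf T^{O(1)}$ significant polynomials is significant.

All the polynomials in Appendix A are significant. Their degrees are polynomial, since Taylor coefficients of order at most $n$ have degree $O(nL)$ in the filters. Those for (R1), (R2), (R4) and the $\gamma_{ij}$ are nonzero integer polynomials in $\overline W$, up to products of slopes and their reciprocals. The slopes are both moderate and significant.

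For the last determinant in (7), use the corner filters with $\upsilon=0$ below layer $\ell$, and take

$$v_i(\mathbf x)=x_1(0)+i\,x_1(S_{\ell-1}\mathbf e_1)+i^2x_1(2S_{\ell-1}\mathbf e_1).$$

Use the integer directions from the second case of Lemma 3. The $\omega_e$ in (8) are then integers. The lexicographically leading coefficient of the product of the polynomials (8) is therefore significant. It is a linear combination, with moderate weights, of the coefficients of $\det[g_{ij}(\xi_\alpha)]$. Hence this determinant is significant, and so are $\Delta_0$ and $\Delta$.

Apply (9) jointly in $(W,\xi)$, with total exceptional measure $\delta^2/2$. By Fubini's theorem, outside a set of filters of measure $\delta$, all these polynomials have significant values with probability at least $1-\delta/2$. We work on this event.

### B.2 Conditioning of the Exact Computation

Suppose that the derivatives of $Z_\ell$ of each order $1\le e\le n+1$ are bounded by $A^e$ on a region where $|Z_{\ell,i}|\le1$. Faà di Bruno's formula bounds those of $Z_{\ell+1}$ by $(N4^B(n+1)A)^e$. By induction, all derivatives of all $Z_\ell$ and $Y_\ell$, up to order $n+1$, are moderate on a ball of significant radius around zero.

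The algorithm multiplies $Z_{\ell,i}$ by $1/V_{\ell,i}(\delta_a)$. It multiplies $Y_{\ell,i}$ by $W_{\ell+1}(0)_{oi}/V_{\ell+1,o}(\delta_a)$ for one channel $o$, with the denominator omitted when $\ell=L$. These expressions refer to the original network. Both factors are moderate and significant, so the bounds survive normalization.

The matrices in (R1) and (R4), and the matrix defining $\Delta$, have moderate entries and a significant maximal minor. Their smallest singular values are therefore significant. The divisors in (5), in (6) and in the case $C=1$ of Lemma 6 are significant by (R2) and the quantitative form of (3). So is the constant term of the denominator in Property 4.

Now consider the remaining random choices in Lemma 6, conditional on all earlier choices. The polynomial $\det(\Pi w)$ is significant in $\Pi$, because its coefficients are maximal minors of $w$, up to sign.

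Given a significant value of this determinant, $G$ and $G^{-1}$ are moderate. The entries of $\Gamma_1$ and $\Gamma_2$ are linear in the two random symmetric matrices. They take any prescribed values in $\{1,\dots,C\}$ at moderate points of the form $G^{-\top}\Gamma G^{-1}$. Hence

$$(\Gamma_1)_{ii}\qquad\text{and}\qquad(\Gamma_1)_{ii}(\Gamma_2)_{jj}-(\Gamma_1)_{jj}(\Gamma_2)_{ii}\quad(i\ne j)$$

are significant polynomials. By (9), with total failure probability at most $\delta/2$ over all layers, $G$ and $A_1$ have moderate inverses and all eigenvalue gaps are significant.

It follows that the systems defining the orthogonal projections and $J$ have significant smallest singular values. For an eigenvalue $\zeta$, the normalized eigenvector solves

$$(A_1^{-1}A_2-\zeta I)g=0,\qquad (Jg)_1=1 .$$

In the coordinates $G^{-1}g$, the first equation is diagonal with significant nonzero entries, and the second fixes the sum of the coordinates. This system also has a significant smallest singular value.

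Every response passed between layers is a response of the true normalized network, and is thus moderate. The other intermediate values arise from these by the linear algebra just described, by operations on power series truncated at order $n$, and by the recursions (5) and (6) of length at most $n$. They are moderate as well, with an exponent that does not depend on the layer.

### B.3 Propagation of Errors

The exact computation consists of $\mathsf T^{O(1)}$ steps of three kinds:

1. an addition or a multiplication;
2. a division or a least-squares solution, with a significant smallest singular value;
3. the computation of the sorted eigenvalues of a real matrix that has real spectrum, significant eigenvalue gaps, and an eigenvector matrix with moderate condition number.

Each step has a moderate Lipschitz constant on a ball of significant radius around its exact argument. For the third kind this follows from the Bauer–Fike theorem. The disjoint discs around the eigenvalues also show that nearby real matrices have real simple spectra. Each step can be carried out to a given accuracy in time polynomial in its dimension and the number of bits.

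A product of $\mathsf T^{O(1)}$ moderate constants is moderate. Hence $\mathsf T^{O(1)}$ bits of accuracy in the initial responses, the random numbers and the arithmetic keep every step within its ball and give a final error of at most $\varepsilon$.

It remains to obtain the initial responses. Approximate the coefficient of $t_1^{e_1}t_2^{e_2}\cdots$ by the corresponding iterated forward difference quotient with step $\eta$, divided by $e_1!\,e_2!\cdots$. This takes $\prod_j(e_j+1)$ values of $f$, which is at most the size of the probe.

If these values have error at most $\eta^{n+1}$, the derivative bounds in Section B.2 show that the coefficient has error at most $\eta$ times a moderate number. A step $\eta=2^{-\mathsf T^{O(1)}}$ therefore suffices. The probes depend only on the architecture, $n$ and the signals $\xi_\alpha$, so all queries can be chosen in advance. ∎
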